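# Cascade Multiterminal Source Coding When the First Link Is the Bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cascade multiterminal source coding, the encoder of $X$ communicates at rate $R_1$ with the encoder of $Y$, which communicates at rate $R_2$ with a decoder. Cuff, Su, and El Gamal gave an inner bound that combines forwarding with recompression. We prove matching converses in two settings.

For finite sources with a positive joint distribution, and distortion functions without duplicate optimal reconstructions, the inner bound is tight at every nontrivial distortion level when $R_1$ equals the Wyner–Ziv rate. This covers Hamming distortion for every function of the sources. If $R_1$ is larger by $\delta$, the bound is tight to within $O(\delta\log(1/\delta))$ in each rate.

For the sum of jointly Gaussian sources with correlation $|\rho|<1$, we determine the minimum mean squared error at every $R_1>0$ other than $\frac12\log(P_X/P_Y)$, once $R_2$ exceeds a finite value depending on $R_1$ and the sources. Forwarding is optimal below this threshold and recompression is optimal above it. When $P_X>P_Y$ and $R_2$ is large, both are suboptimal in a window around the threshold of width $\Theta(e^{-2R_2})$.

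## I. Introduction

A relay that holds a measurement of its own can treat an incoming description in two ways. It can pass the description on, which preserves the sparsity of its codebook. It can also merge the description with its measurement and quantize again, which avoids describing two things when only one is wanted. We ask when a combination of these two operations is the best that any code can do.

The smallest network in which the question arises was studied by Cuff, Su, and El Gamal [1]. Encoder 1 observes $X^n$ and sends a message $M$ to Encoder 2, which observes $Y^n$. A second message goes from Encoder 2 to the decoder, whose output $Z^n$ is judged by a distortion function $d(x,y,z)$. The inner and outer bounds of [1] meet for lossless computation and for two Markov classes of coordination problems. For the sum of Gaussian sources with $P_X\le P_Y$, they determine the sum rate to within one bit.

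For example, let $X$ and $Y$ be uniform bits that differ with probability $p$, and suppose $X\oplus Y$ is wanted with a small Hamming distortion $D$. Let the first link run at the least possible rate, the Wyner–Ziv rate [2]. The inner bound of [1] achieves $R_2=H_b(p*D)$, where $H_b$ is binary entropy and $*$ is binary convolution. The outer bound of [1] leaves room to save a further $H_b(D)$. We show that nothing can be saved.

Later work has solved neighboring problems. Permuter and Weissman [3] and Chia, Permuter, and Weissman [4] treat cascades in which Encoder 1 also knows $Y$. Ahmadi, Tandon, Simeone, and Poor [5] impose common reconstruction constraints. Sefidgaran and Tchamkerten [6] give inner bounds for a network with an additional direct link. For independent Gaussian sources on trees, Yang, Grover, and Kar [7] improve the cut-set bound by showing that distortion accumulates along the hops, and their bounds meet as the distortion tends to zero. Liu [8] gives a one-shot treatment of the cascade and records that its rate-distortion region is unknown even for independent sources.

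In this paper we give an outer bound with the same auxiliary variables as the inner bound of [1]. For finite sources satisfying two conditions stated in Section II, the bounds coincide whenever the first link has no excess rate. We then turn to the Gaussian sum, where we obtain the exact distortion on full-dimensional sets of rate pairs. In particular, the threshold found in [1] by optimizing over Gaussian test channels governs all codes when $R_2$ is large. We do not determine the entire rate-distortion region in either setting.

## II. Problem Specifics

Logarithms are natural, and rates are in nats.

### A. Objective

The pairs $(X_i,Y_i)$ are i.i.d. with law $p_0$. In a code of rates $(R_1,R_2)$, the message $M$ is a function of $X^n$ with at most $e^{nR_1}$ values, and $Z^n$ is a function of $(M,Y^n)$ with at most $e^{nR_2}$ values. The code achieves distortion $D$ if $\frac1n\sum_iE\,d(X_i,Y_i,Z_i)\le D$.

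Except in Section V-A, the alphabets are finite, $d$ is finite, and we assume the following.

* **(A1)** $p_0(x,y)>0$ for all $x,y$.
* **(A2)** If $z\ne z'$ and $d(\cdot,y,z)=d(\cdot,y,z')$ for some $y$, then $z$ does not minimize $\sum_xw(x)d(x,y,\cdot)$ for any strictly positive weights $w$.

Condition (A2) holds for generic $d$. It also holds for $d=\mathbf 1\{z\ne f(x,y)\}$ with any function $f$, because duplicate symbols then lie outside the range of $f(\cdot,y)$.

### B. Rate-Distortion Region

The region $\mathcal R$ is the closure of the set of triples $(R_1,R_2,D)$ achieved by codes. In [1] the distortion constraint must hold with high probability. For bounded $d$, a converse for expected distortion applies to that criterion too.

A *strategy* is a map $s:\mathcal Y\to\mathcal Z$. The Wyner–Ziv function [2], [9] is
$$R_{WZ}(D)=\min I(X;S|Y),\tag{1}$$
where the minimum is over random strategies $S$ with $S-X-Y$ and $E\,d(X,Y,S(Y))\le D$. It is convex and nonincreasing. We call $D$ *nontrivial* if $D>E\min_zd(X,Y,z)$ and $R_{WZ}(D)>0$. For $\lambda>0$, put
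$$L(\lambda)=\min_D\{R_{WZ}(D)+\lambda D\}.$$
By convexity, every nontrivial $D$ attains this minimum for some finite $\lambda>0$.

## III. General Inner Bound

Let $\mathcal R_{in}$ be the closure of the set of triples satisfying
$$R_1>I(X;U,V|Y),\qquad R_2>I(X;U)+I(Y,V;Z|U),\qquad D>E\,d(X,Y,Z)$$
for some law $p_0(x,y)p(u,v|x)p(z|y,u,v)$. The description $U$ is forwarded, and $V$ is recompressed.

**Theorem III.1 (Cuff, Su, and El Gamal [1]).** $\mathcal R_{in}\subset\mathcal R$.

Our converse uses the part of this region in which $V$ is a strategy. Let $\mathcal R_0$ be the set of triples satisfying
$$R_1\ge I(X;U,S|Y),\qquad R_2\ge I(X;U)+H(Z|U),\qquad D\ge E\,d(X,Y,Z)\tag{2}$$
for some $(U,S)-X-Y$, with $Z=S(Y)$. Then $\mathcal R_0\subset\mathcal R_{in}$. Carathéodory's theorem, applied to the laws $p(x,s|u)$, allows $|\mathcal U|\le|\mathcal X|+3$. Hence $\mathcal R_0$ is closed.

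## IV. General Outer Bound

In an arbitrary code, the strategy that Encoder 2 applies to $Y_i$ depends on all the other $Y_j$. We show that this dependence nearly disappears when the first link is used efficiently. The strategies can then be generated from $X^n$ alone, and the forwarded variable $U$ can be identified.

**Theorem IV.1 (Outer bound).** *Assume (A1) and (A2), and fix $\lambda>0$. There is a constant $C=C(p_0,d,\lambda)$ such that every $(R_1,R_2,D)\in\mathcal R$ satisfies*
$$(R_1+\epsilon,\;R_2+\epsilon,\;D)\in\mathcal R_0,$$
*where*
$$\delta=R_1+\lambda D-L(\lambda)\ge0,\qquad \epsilon=C\delta\log(2+1/\delta),$$
*and $\epsilon=0$ when $\delta=0$. If $X$ and $Y$ are independent, then $(R_1,R_2+\epsilon,D)\in\mathcal R_0$.*

*Proof.* **Step 1: Nearly optimal strategies agree.** Suppose that $V-X-Y$ and that the strategy $S$ is a function of $V$. Define
$$\Delta(V,S)=I(X;V|Y)+\lambda E\,d(X,Y,S(Y))-L(\lambda).$$
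We claim that there is $\gamma=\gamma(p_0,d,\lambda)>0$ such that any two such functions $S,S'$ of the same $V$ satisfy
$$\gamma\Pr(S\ne S')\le\Delta(V,S)+\Delta(V,S').\tag{3}$$

For a law $\pi$ on $\mathcal X$, evaluate
$$\phi_s(\pi)=-H(X|Y)+\lambda E\,d(X,Y,s(Y))$$
under $\pi(x)p_0(y|x)$. The lower convex envelope of $\min_s\phi_s$ equals $L(\lambda)-H_{p_0}(X|Y)$ at the interior point $p_0(x)$. Let $\ell$ be an affine function supporting the envelope there. Then $\psi_s=\phi_s-\ell$ is continuous and nonnegative, and
$$\Delta(V,S)=E\,\psi_S(p_{X|V}).$$
By compactness, (3) follows if distinct $\psi_s,\psi_{s'}$ have no common zero.

Every zero $\pi$ of $\psi_s$ is interior. Indeed, moving mass $t$ to a symbol of probability zero raises $H(X)$ by $t\log(1/t)+O(t)$. By (A1), it changes $H(Y)$, $H(Y|X)$, and the affine terms by $O(t)$. This would make $\psi_s$ negative.

Suppose now that $\psi_s(\pi)=\psi_{s'}(\pi)=0$ and $s(y)\ne s'(y)$. Both strategies minimize the expected distortion under $\pi$, so both $s(y)$ and $s'(y)$ minimize $\sum_x\pi(x)p_0(y|x)d(x,y,\cdot)$. Let $s''$ equal $s'$ at $y$ and $s$ elsewhere. Then $\psi_s$ and $\psi_{s''}$ both attain the minimum value zero at the interior point $\pi$. Their difference is affine, with zero value and zero derivative at $\pi$, so it vanishes identically. Evaluating it at the vertices gives $d(\cdot,y,s(y))=d(\cdot,y,s'(y))$, contrary to (A2). This proves (3).

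**Step 2: Resampling the side information.** Since $\mathcal R_0$ is closed and $\epsilon$ is continuous in $\delta$, it suffices to consider a triple achieved by a code. Write
$$Z_i=S_i(Y_i),\qquad S_i=\zeta_i(M,Y^{i-1},Y_{i+1}^n).$$
Let $\tilde Y^n$ be a conditionally independent copy of $Y^n$ given $X^n$, and set
$$S_i'=\zeta_i(M,\tilde Y^{i-1},Y_{i+1}^n),\qquad \tilde S_i=\zeta_i(M,\tilde Y^{i-1},\tilde Y_{i+1}^n).$$
Each of $S_i,S_i',\tilde S_i$ has the same joint law with $(X_i,Y_i)$, and hence the same distortion. Define
$$V_i=(M,X^{i-1},Y^{i-1},\tilde Y^{i-1},Y_{i+1}^n),\qquad V_i'=(M,X_{i+1}^n,Y_{i+1}^n,\tilde Y_{i+1}^n,\tilde Y^{i-1}).$$
Both are conditionally independent of $Y_i$ given $X_i$. The chain rule, in the two orders, gives
$$\sum_iI(X_i;V_i|Y_i)=\sum_iI(X_i;V_i'|Y_i)=I(X^n;M|Y^n)\le nR_1.$$
The pair $(S_i,S_i')$ is a function of $V_i$, and $(S_i',\tilde S_i)$ is a function of $V_i'$. Applying (3) twice yields
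$$\frac1n\sum_i\Pr(S_i\ne\tilde S_i)\le4\delta/\gamma.$$

Put $W_i=\tilde S_i(Y_i)$. For a suitable $C$, Fano's inequality gives $H(\tilde S^n|M,Y^n)\le n\epsilon$ and $H(W^n|Z^n)\le n\epsilon$. Therefore
$$I(X^n;\tilde S^n|Y^n)\le n(R_1+\epsilon),\qquad H(W^n)\le n(R_2+\epsilon).\tag{4}$$
For independent sources, $\tilde Y^n$ is independent of $(X^n,Y^n)$, and the first bound improves to $nR_1$.

**Step 3: The forwarded variable.** Let $U_i=(X^{i-1},W_{i+1}^n)$. Since $\tilde S^n-X^n-Y^n$, we have $(U_i,\tilde S_i)-X_i-Y_i$. Since $U_i$ is a function of $(\tilde S^n,X^{i-1},Y^n)$,
$$I(X^n;\tilde S^n|Y^n)\ge\sum_iI(X_i;U_i,\tilde S_i|Y_i).\tag{5}$$
The telescoping identity of Csiszár and Körner [10] reads
$$H(W^n)-H(X^n)=\sum_i\big[H(X^{i-1},W_i^n)-H(X^i,W_{i+1}^n)\big]=\sum_i\big[H(W_i|U_i)-H(X_i|U_i)\big].$$
Thus
$$H(W^n)=\sum_i\big[I(X_i;U_i)+H(W_i|U_i)\big].\tag{6}$$
Take an independent uniform index $Q$, and let $U=(U_Q,Q)$ and $S=\tilde S_Q$. Then (4)–(6) give (2) at the claimed rates. ∎

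At $\delta=0$ the two bounds meet.

**Corollary IV.2 (No excess rate).** *Assume (A1) and (A2), and let $D$ be nontrivial. The triple $(R_{WZ}(D),R_2,D)$ lies in $\mathcal R$ if and only if it lies in $\mathcal R_{in}$. This happens exactly when*
$$R_2\ge R_2^*(D)=\min_S\Big\{H(Z)-\max_{U-S-(X,Y)}\big[I(U;Z)-I(U;X)\big]\Big\},\tag{7}$$
*where $S$ ranges over the minimizers in (1) and $Z=S(Y)$.*

*Proof.* Choose $\lambda$ so that $\delta=0$. By Theorems III.1 and IV.1, membership in $\mathcal R$, $\mathcal R_{in}$, and $\mathcal R_0$ is equivalent. With $R_1=R_{WZ}(D)$, the first and third inequalities in (2) say that $S$ is a minimizer in (1) and $I(X;U|S,Y)=0$. By (A1), the latter condition is equivalent to $U-S-(X,Y)$. The second inequality then gives (7). ∎

The maximum in (7) is the rate saved by forwarding. It compares the two channels $S\to Z$ and $S\to X$. If the first is a degraded version of the second, a constant $U$ is best for that $S$. If the second is a degraded version of the first, $U=S$ is best.

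## V. Special Cases

### A. Sum of Jointly Gaussian Sources

Let $X,Y$ be centered and jointly Gaussian, with variances $P_X,P_Y>0$ and correlation $|\rho|<1$. Let $d=(x+y-z)^2$, and let $P_{X+Y}$ be the variance of the sum. Write $D^*(R_1,R_2)$ for the infimum of the distortions of codes with the given rates. Time sharing makes this function convex, and hence continuous at positive rates, where it describes the boundary of $\mathcal R$.

#### 1) Inner bound

Define
$$D_1=(1-\rho^2)P_Xe^{-2R_1},\qquad \Gamma_r=P_{X+Y}-D_1,\qquad \Gamma_f=\big(\sqrt{P_Y}\,e^{R_1}+\rho\sqrt{P_X}\,e^{-R_1}\big)^2.$$
Expanding gives
$$\Gamma_f-\Gamma_r=(1-e^{-2R_1})(P_Ye^{2R_1}-P_X).\tag{8}$$
Let $R_{th}=\frac12\log(P_X/P_Y)$ and $\Gamma=\min\{\Gamma_r,\Gamma_f\}$. The distortion formulas in [1, Sec. V-A] can be rearranged as
$$D^*(R_1,R_2)\le D_{in}(R_1,R_2):=D_1+\Gamma e^{-2R_2}.\tag{9}$$
Recompression achieves (9) when $R_1\ge R_{th}$. Forwarding achieves it when $R_1<R_{th}$ and $e^{2R_2}\ge(e^{2R_1}-\rho^2)/(1-\rho^2)$.

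#### 2) Outer bound

Encoder 1 might accept a worse estimate at the relay in return for one that is easier to compress. We show that the resulting saving in entropy is at most *linear* in the loss of accuracy. The saving enters the distortion with a factor $e^{-2R_2}$, so the exchange stops paying at a finite $R_2$.

**Theorem V.1.** *Let $P_X,P_Y>0$ and $|\rho|<1$.*

*(a) For each $R_1>0$ with $R_1\ne R_{th}$, there is a finite $R_2^0=R_2^0(P_X,P_Y,\rho,R_1)$ such that $D^*=D_{in}$ for all $R_2\ge R_2^0$.*

*(b) If $P_X>P_Y$, there are $\gamma_0,\gamma_1,\gamma_2>0$, depending only on the sources, such that for all sufficiently large $R_2$,*
$$\begin{aligned}D^*&<D_{in}&&\text{if }\ |R_1-R_{th}|\le\gamma_1e^{-2R_2},\\ D^*&=D_{in}&&\text{if }\ \gamma_2e^{-2R_2}\le|R_1-R_{th}|\le\gamma_0.\end{aligned}$$

*(c) Let $\rho=0$, $R_1>0$, and $k=\sqrt{D_1/P_Y}$. Then $D^*=D_{in}$ in each of the cases*
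$$k<1,\quad e^{2R_2}\ge2+\frac{P_X}{P_Y-D_1};\qquad\qquad k>1,\quad e^{2(R_2-R_1)}\ge\max\Big\{1,\frac{2k-1}{2k^2(k-1)}\Big\}.$$

For instance, if the sources are independent and $P_Xe^{-2R_1}\ge\frac94P_Y$, forwarding is optimal for every $R_2\ge R_1$. For $\rho\ne0$ we do not evaluate $R_2^0$.

In the rest of this subsection, $X,Y,Z$ denote blocks of length $n$. We write
$$\langle F,G\rangle=\tfrac1nE[F\cdot G],\qquad \|F\|^2=\langle F,F\rangle,\qquad N(F)=\frac{e^{2h(F)/n}}{2\pi e}.$$
If $K$ is a function of $A$, the average relative entropy per letter of $P_{F|A}$ with respect to $\mathcal N(K,vI)$ is
$$\mathrm{KL}(F|A;K,v)=\tfrac12\log(2\pi v)+\frac{\|F-K\|^2}{2v}-\tfrac1nh(F|A).\tag{10}$$
We use two known inequalities.

* **Talagrand's inequality** [11], applied for each value of $A$. There is a coupling with a standard Gaussian $G$, independent of $A$, such that $\|F-K-\sqrt v\,G\|^2\le2v\,\mathrm{KL}(F|A;K,v)$. The same bound therefore holds for $\|E[F|A]-K\|^2$.
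* **The Girsanov bound** [12, Prop. 1]. If $B$ is a Brownian motion and $u$ is adapted, the law of $B_\tau+\int_0^\tau u_t\,dt$ has relative entropy at most $\frac12E\int_0^\tau|u_t|^2dt$ with respect to $\mathcal N(0,\tau I)$.

The starting point is a variant of the distortion decomposition in [7]. Suppose $E[\Theta|M,Y]=E[X+Y|M,Y]$. Since $Z$ is a function of $(M,Y)$, we have $\|\Theta-Z\|^2\le D-P_{X+Y}+\|\Theta\|^2$. Since $I(\Theta;Z)\le nR_2$, the Shannon lower bound gives
$$D\ge D_1+\big(\Gamma_r-\|\Theta\|^2\big)+e^{-2R_2}N(\Theta).\tag{11}$$

The next lemma bounds $N(\Theta)$. It compares two noisy versions of one codeword $K$, and the threshold is the point where the two noise levels agree. Talagrand's inequality was used for multiuser converses by Polyanskiy and Wu [13]. Kipnis and Reeves [14] couple the quantization error of random codes with Gaussian noise.

**Lemma V.2.** *Let $F\sim\mathcal N(0,pI)$, $0\le q\le p$, and $\kappa>0$. Let $K$ and $\Theta$ be square integrable, with $K$ a function of $A$. Suppose that*
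$$\|F-K-\sqrt q\,G\|\le r_1,\qquad \mathrm{KL}(\Theta|A;K,\kappa)\le r_2^2/2,$$
*where $G$ is standard Gaussian and independent of $A$. Put $r=r_1+\sqrt q\,r_2$.*

*(i) If $\kappa>q$, then*
$$\log\frac{N(\Theta)}{p-q+\kappa}\ge\frac{\|\Theta\|^2}{p-q+\kappa}-1-\Big(r_2+\frac r{\sqrt{\kappa-q}}\Big)^2.$$

*(ii) If $\kappa<q$ and $k=\sqrt{q/\kappa}$, then*
$$\log\frac{N(\Theta)}{p\kappa/q}\ge\frac{\|\Theta-K\|^2}\kappa-\frac{\|F-K\|^2}q-r_2^2-\frac{r^2}{2q(k-1)}.$$

*Proof.* The statement involves only the laws of $(A,F,G)$ and $(A,\Theta)$. We may therefore couple these freely given $A$.

(i) Represent the reference law $\mathcal N(K,\kappa I)$ as the law of $K+\sqrt q\,G'+\sqrt{\kappa-q}\,G''$, with independent standard Gaussians $G',G''$. Generate $G'$ from the actual $(A,\Theta)$ using its conditional law in this representation. Put $F'=K+\sqrt q\,G'$. The chain rule gives
$$\mathrm{KL}(G'|A;0,1)+\mathrm{KL}(\Theta|A,G';F',\kappa-q)\le r_2^2/2.$$
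By Talagrand's inequality, we can couple $(F,G)$ to $(A,G')$, conditionally independently of $\Theta$, so that $\|G-G'\|\le r_2$. Then $\|F-F'\|\le r$. Also $\|E[\Theta|A,G']-F'\|\le r_2\sqrt{\kappa-q}$. Hence
$$\|\Theta-F\|^2-\|\Theta-F'\|^2\le r^2+2rr_2\sqrt{\kappa-q},$$
and (10) yields
$$2\,\mathrm{KL}(\Theta|A,G',F;F,\kappa-q)\le\big(r_2+r/\sqrt{\kappa-q}\big)^2.$$
The average of $\mathcal N(F,(\kappa-q)I)$ over $F$ is $\mathcal N(0,(p-q+\kappa)I)$. Convexity of relative entropy and the unconditional form of (10) finish the proof.

(ii) Couple so that $\|\Theta-K-\sqrt\kappa\,G\|\le\sqrt\kappa\,r_2$. Then
$$F=k\Theta-(k-1)K+\eta,\qquad\|\eta\|\le r.$$
Draw $K'$ from $P_{K|\Theta}$, conditionally independently of everything else given $\Theta$. The vector $\Delta=K-E[K|\Theta]$ is orthogonal to $\Theta$, and $\|K'\|=\|K\|$. Thus
$$\|F-K'\|^2-\|F-K\|^2=2\langle F,\Delta\rangle=-2(k-1)\|\Delta\|^2+2\langle\eta,\Delta\rangle\le\frac{r^2}{2(k-1)}.$$
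By data processing and the Gaussian rate-distortion bound,
$$I(A;\Theta)\ge I(K;\Theta)=I(K';\Theta)\ge I(K';F)\ge\frac n2\Big(\log\frac pq+1-\frac{\|F-K'\|^2}q\Big).$$
Add the lower bound on $h(\Theta|A)$ supplied by (10). ∎

*Proof of Theorem V.1(c).* Take $A=M$, $F=X$, $K=E[X|M]$, and $\Theta=K+Y$, with $(p,q,\kappa)=(P_X,D_1,P_Y)$. Let $\mathcal E=\|X-K\|^2-D_1$.

The rate constraint gives $h(X|M)\ge\frac n2\log(2\pi eD_1)$. By (10), $0\le\mathrm{KL}(X|M;K,D_1)\le\mathcal E/(2D_1)$. So Lemma V.2 applies with $r_1^2=\mathcal E$ and $r_2=0$. Since $\|\Theta\|^2=\Gamma_r-\mathcal E$, it gives $N(\Theta)\ge\Gamma(1-C\mathcal E)$, where
$$C=\frac1{\Gamma_r}+\frac1{P_Y-D_1}\quad(k<1),\qquad C=\frac{2k-1}{2(k-1)D_1}\quad(k>1).$$
By (11), $D\ge D_{in}+\mathcal E(1-C\Gamma e^{-2R_2})$. The conditions in (c) make the last term nonnegative and ensure that (9) holds. ∎

#### 3) Correlated sources

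When $\rho\ne0$, binning may hide the codeword, and $E[X|M]$ is of no use. We construct substitutes for $\Theta$ and $K$. Put
$$a=\rho\sqrt{P_Y/P_X},\qquad P=\rho^2P_Y,\qquad\tau=(1-\rho^2)P_Y.$$
Realize $Y$ as $Y_\tau$, where $Y_t=aX+B_t$ and $B$ is an $n$-dimensional Brownian motion independent of $X$. Define $b\in(0,P)$ by $b/(b+\tau)=\rho^2e^{-2R_1}$, and set
$$\alpha=1+\frac b{a(b+\tau)},\qquad\beta=\frac\tau{a(b+\tau)},\qquad c=\alpha+\beta,\qquad\kappa=\alpha^2(b+\tau).$$
Substitution gives
$$\Gamma_r=\kappa+c^2(P-b),\qquad\Gamma_f=\frac{\kappa P}b,\qquad\Gamma_f-\Gamma_r=\frac{P-b}b(\kappa-c^2b).\tag{12}$$

For $0<t\le\tau$, define
$$\xi_t=\frac{E[B_t|M,Y_t]}t,\qquad V_t=Y_t-(b+t)\xi_t,\qquad g(t)=(b+t)^2\|\xi_t\|^2-(b+t).$$
Let $\mathcal G_u=\sigma(M,Y_v:v\ge u)$. The Brownian bridge formula gives $E[B_t|\mathcal G_u]=t\xi_u$ for $t\le u$. Hence $E[V_t|\mathcal G_u]=V_u$. Using $\langle Y_t,\xi_t\rangle=1$, we obtain
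$$\langle Y,V_t\rangle=P-b,\qquad\|V_t\|^2=P-b+g(t),\qquad\|V_t-V_u\|^2=g(t)-g(u).\tag{13}$$
In particular, $g$ is nonincreasing.

The vector $-\xi_t$ is the score of $Y_t$ given $M$. De Bruijn's identity therefore gives $\frac d{dt}h(Y_t|M)=\frac n2\|\xi_t\|^2$. Also $I(M;Y_t)\to I(M;Y_0)$ as $t\downarrow0$, by lower semicontinuity and data processing. Integrating,
$$\frac1nI(M;Y_0|Y_u)=\frac12\log\frac{(b+u)P}{b(P+u)}+\frac12\int_0^u\frac{g(t)}{(b+t)^2}\,dt.\tag{14}$$
Let $\mu$ be the probability measure on $(0,\tau)$ with density $\mu'(t)\propto(b+t)^{-2}$. At $u=\tau$, the logarithmic term in (14) equals $R_1$. Thus $g$ is integrable and $\int g\,d\mu\le0$.

Now set
$$\bar V=\int V_t\,\mu(dt),\qquad\Theta=\alpha Y+\beta\bar V,\qquad\mathcal E=P-b-\|\bar V\|^2.$$
By (13),
$$\mathcal E=\frac12\iint|g(t)-g(u)|\,\mu(dt)\mu(du)-\int g\,d\mu,$$
which is a sum of two nonnegative terms. It follows that
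$$\int|g|\,d\mu\le2\mathcal E,\qquad|g(t)|\le\frac{2\mathcal E}{\min\{\mu(0,t),\mu(t,\tau)\}},\tag{15}$$
where the second bound uses monotonicity.

We have $E[\Theta|M,Y]=cY-\tau\xi_\tau/a=E[X+Y|M,Y]$. By (12) and (13), $\|\Theta\|^2=\Gamma_r-\beta^2\mathcal E$. So (11) becomes
$$D\ge D_1+\beta^2\mathcal E+e^{-2R_2}N(\Theta).\tag{16}$$

Below, $O(\mathcal E)$ denotes a quantity whose absolute value is at most $\mathcal E$ times a constant depending only on $(P_X,P_Y,\rho,R_1)$. No smallness of $\mathcal E$ is assumed. We write $F\approx F'$ when $\|F-F'\|^2=O(\mathcal E)$. Fix an integer $m\ge1$ large enough that
$$\varphi=\frac\pi{4m}\qquad\text{satisfies}\qquad t_0:=b\tan^2\varphi<\tau.$$

The next lemma supplies the codeword. The use of a nearly constant score martingale to find a nearby Gaussian mixture comes from Eldan, Lehec, and Shenfeld [15]. The reflections in the proof are a form of Adler's over-relaxation [16].

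**Lemma V.3.** *On an enlarged probability space there are a variable $A$ that determines $M$, a function $K$ of $A$, and a standard Gaussian $G$ independent of $A$, such that $B$ is independent of $(A,G,X)$ and*
$$Y_0\approx K+\sqrt b\,G,\qquad V_{t_0}\approx K,\qquad\|Y_0-K\|^2=b+O(\mathcal E).$$

*Proof.* **Step 1: A center.** Let $v(M,Y_0)=E[V_{t_0}|M,Y_0]$. Given $(M,Y_0)$, the vector $V_{t_0}$ is a symmetric function of the i.i.d. increments $B_{t_0/2}$ and $B_{t_0}-B_{t_0/2}$. The vector $V_{t_0/2}$ depends only on the first increment. The Efron–Stein inequality, (13), and (15) give
$$\|V_{t_0}-v(M,Y_0)\|^2\le2\|V_{t_0}-V_{t_0/2}\|^2=O(\mathcal E).\tag{17}$$

**Step 2: A reflection.** Put $w=bt_0/(b+t_0)$ and
$$\hat Y=E[Y_0|M,Y_{t_0}]=V_{t_0}+\cos^2\!\varphi\,(Y_{t_0}-V_{t_0}).$$
By (14) and (15),
$$\|Y_0-\hat Y\|^2=t_0-t_0^2\|\xi_{t_0}\|^2=w+O(\mathcal E),\qquad\tfrac1nh(Y_0|M,Y_{t_0})=\tfrac12\log(2\pi ew)+O(\mathcal E).$$
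By (10) and Talagrand's inequality, $Y_0\approx\hat Y+\sqrt w\,G'$ for a standard Gaussian $G'$ independent of $(M,Y_{t_0})$. Apply the same coupling to $-G'$. This produces $Y_0'$ such that
$$(M,Y_0',Y_{t_0})\overset{d}{=}(M,Y_0,Y_{t_0}),\qquad Y_0'\approx2\hat Y-Y_0.\tag{18}$$

**Step 3: A rotation.** Consider the random transition
$$\Big(M,\,Y_0,\,\frac{Y_{t_0}-Y_0}{\sqrt{t_0}}\Big)\longmapsto\Big(M,\,Y_0',\,\frac{Y_0'-Y_{t_0}}{\sqrt{t_0}}\Big).$$
It preserves the law of the triple, in which the last coordinate is an independent standard Gaussian. Iterate it from this law to obtain $(M,Q_j,G_j)$ for $0\le j\le m$.

Put $H_j=Q_j+\sqrt{t_0}\,G_j$. Both $(M,Q_j,H_j)$ and $(M,Q_{j+1},H_j)$ have the law of $(M,Y_0,Y_{t_0})$. By (17), both $v(M,Q_j)$ and $v(M,Q_{j+1})$ are $\approx V_{t_0}(M,H_j)$. Since $m$ is fixed, all these vectors are $\approx K:=v(M,Q_0)$.

Let $F_j=(Q_j-K)/\sqrt b$. By (18), $F_{j+1}\approx2\cos^2\!\varphi\,(F_j+\tan\varphi\,G_j)-F_j$. By construction, $G_{j+1}=(F_{j+1}-F_j)\cot\varphi-G_j$. That is,
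$$F_{j+1}\approx\cos2\varphi\,F_j+\sin2\varphi\,G_j,\qquad G_{j+1}\approx-\sin2\varphi\,F_j+\cos2\varphi\,G_j.$$
As $2m\varphi=\pi/2$, we get $F_m\approx G_0$.

Take $A=(M,Q_0)$ and $G=G_0$. Identify $Y_0=aX$ with $Q_m$, and draw $B$ afresh. The joint law of $(M,X,B)$ is unchanged. The first claim follows from $F_m\approx G_0$, and the second from (17).

**Step 4: The second moment.** Put
$$\eta=Y_0-K-\sqrt b\,G,\qquad B'=B_{t_0}+\eta,\qquad\Lambda=Y_{t_0}-K=\sqrt b\,G+B'.$$
By convexity, the law of $(G,B')$ given $A$ has average relative entropy at most $n\|\eta\|^2/(2t_0)$ with respect to $\mathcal N(0,I)\times\mathcal N(0,t_0I)$. Under that reference law, $B'$ given $\Lambda$ is $\mathcal N(t_0\Lambda/(b+t_0),wI)$. The chain rule and Talagrand's bound on the mean give $E[B'|A,Y_{t_0}]\approx t_0\Lambda/(b+t_0)$. Since $\eta\approx0$ and $K\approx V_{t_0}$,
$$\tilde\xi:=\frac{E[B_{t_0}|A,Y_{t_0}]}{t_0}\approx\frac\Lambda{b+t_0}\approx\xi_{t_0}.$$

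Now $\xi_{t_0}=E[\tilde\xi|M,Y_{t_0}]$. Orthogonality and (15) give
$$\|\tilde\xi\|^2=\|\xi_{t_0}\|^2+\|\tilde\xi-\xi_{t_0}\|^2=\frac1{b+t_0}+O(\mathcal E).$$
Also $\langle\tilde\xi,\Lambda\rangle=\langle B_{t_0},\Lambda\rangle/t_0=1$. Expanding $\|\Lambda-(b+t_0)\tilde\xi\|^2=O(\mathcal E)$ shows that $\|\Lambda\|^2=b+t_0+O(\mathcal E)$. Finally, $\|\Lambda\|^2=\|Y_0-K\|^2+t_0$. ∎

*Proof of Theorem V.1(a).* Part (c) covers $\rho=0$. If $\rho\ne0$ and $\alpha=0$, then $\Gamma=0$, and (16) already gives $D\ge D_{in}$. Assume $\rho\ne0$ and $\alpha\ne0$.

By (13), (15), and Lemma V.3,
$$\int\|V_t-K\|^2\mu(dt)=O(\mathcal E),\qquad\text{so}\qquad\bar V\approx K.$$
We also have $\|Y-K\|^2=b+\tau+O(\mathcal E)$ and $\|Y-\bar V\|^2=b+\tau-\mathcal E$. Polarization gives $\langle Y-K,\bar V-K\rangle=O(\mathcal E)$. Since $\Theta-cK=\alpha(Y-K)+\beta(\bar V-K)$,
$$\|\Theta-cK\|^2=\kappa+O(\mathcal E).\tag{19}$$

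Next, with $\eta=Y_0-K-\sqrt b\,G$,
$$\frac{\Theta-cK}\alpha=\sqrt b\,G+B_\tau+\int_0^\tau u_t\,dt,\qquad u_t=\frac\eta\tau+\frac\beta\alpha\,\mu'(t)(V_t-K).$$
The drift $u_t$ is adapted to $\sigma(A,G,X,B_v:v\le t)$. Because $\mu'$ is bounded, $\int\|u_t\|^2dt=O(\mathcal E)$. Apply the Girsanov bound given $(A,G)$, and then average over $G$. This gives
$$\mathrm{KL}(\Theta|A;cK,\kappa)=O(\mathcal E).$$

Apply Lemma V.2 to $F=cY_0$ and the codeword $cK$, with $p=c^2P$ and $q=c^2b$, replacing $G$ by $-G$ if $c<0$. By (8) and (12), case (i) applies when $R_1>R_{th}$, and case (ii) applies when $R_1<R_{th}$. In both cases the denominator on the left is $\Gamma$.

The quantities $r_1^2$ and $r_2^2$ are $O(\mathcal E)$. So are the second-moment differences on the right, by $\|\Theta\|^2=\Gamma_r-\beta^2\mathcal E$, Lemma V.3, and (19). Therefore
$$N(\Theta)\ge\Gamma(1-C\mathcal E),\qquad C=C'\Big(1+\frac1{|\kappa-c^2b|}\Big),\tag{20}$$
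where $C'$ depends only on $(P_X,P_Y,\rho,R_1)$. By (16), every code of every length satisfies
$$D\ge D_{in}+\mathcal E\big(\beta^2-C\Gamma e^{-2R_2}\big).$$
The last term is nonnegative once $e^{2R_2}\ge C\Gamma/\beta^2$. Together with (9), this proves (a). ∎

#### 4) The threshold

*Proof of Theorem V.1(b).* By (8), $\Gamma_f-\Gamma_r$ has a simple zero at $R_{th}>0$. Call its slope $\omega>0$.

For $\rho=0$, the equality assertion follows from (c). For $\rho\ne0$, we have $\Gamma_f=\Gamma_r>0$ at $R_{th}$, so $\alpha\ne0$ there. On a small compact neighborhood of $R_{th}$ we can use a single $m$, and $b$, $t_0$, $\tau-t_0$, $|\alpha|$, and $|\beta|$ stay bounded away from zero. Hence $C'$ in (20) is bounded on this neighborhood. By (12), $C\Gamma/\beta^2\le\gamma_2/|R_1-R_{th}|$ there, which proves the equality assertion.

For the strict inequality, time-share equally between the first-link rates $R_1-\theta$ and $R_1+\theta$, where $|R_1-R_{th}|\le\theta/2$. Write
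$$\Gamma=\tfrac12(\Gamma_f+\Gamma_r)-\tfrac12|\Gamma_f-\Gamma_r|.$$
The average of $|\Gamma_f-\Gamma_r|$ at the two rates is $\omega\theta+O(\theta^2)$. Its value at $R_1$ is at most $\omega\theta/2+O(\theta^2)$. The other terms of $D_{in}$ are smooth in $R_1$. For large $R_2$, (9) therefore gives
$$D^*(R_1,R_2)\le D_{in}(R_1,R_2)-\tfrac14\omega\theta e^{-2R_2}+O(\theta^2),$$
uniformly in $R_2$. Take $\theta=2\gamma_1e^{-2R_2}$ with $\gamma_1$ small. ∎

### B. Computing a Function

Under (A1), Corollary IV.2 applies to the lossy computation of any function with Hamming distortion. We evaluate it for $X\oplus Y$ and two source laws, each with $0<p<\frac12$. The four strategies are the two constants and the two maps $y\mapsto\hat x\oplus y$. The functions $\phi_s$ are those in the proof of Theorem IV.1.

*Doubly symmetric sources.* Let $X,Y$ be uniform bits that differ with probability $p$. The function $J(u)=H_b(p*u)-H_b(u)$ is nonnegative and strictly convex. Let $d_c\in(0,p)$ be the point where its tangent passes through $(p,0)$, as in [2]. Fix $0<D<d_c$ and $\lambda=-J'(D)$.

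Up to a common constant, $\phi_s$ equals $J(u)+\lambda u$ for the strategy $\hat x\oplus y$, where $u=\pi(X\ne\hat x)$. For a constant strategy it is at least $\lambda p>J(D)+\lambda D$. So the only minimizer in (1) has $Z=\hat X\oplus Y$, where $\hat X$ is uniform and $X\oplus\hat X$ is an independent Bernoulli($D$) variable. Here $Z$ is independent of $S$, and (7) gives
$$R_2^*(D)=H_b(p*D).$$
The outer bound of [1] admits $R_2=I(X,Y;Z)=H_b(p*D)-H_b(D)$ at the same $R_1$ and $D$. Corollary IV.2 closes this gap in favor of the inner bound.

*Independent sources.* Let $X$ be uniform and let $Y$ be an independent Bernoulli($p$) variable. Fix $0<D<\frac12$ and $\lambda=\log\frac{1-D}D$. The functions $\phi_s$ now have the forms $-H_b(u)+\lambda u$ and, for constant strategies, $-H_b(u)+\lambda(u*p)$. Since $u*p>\min\{u,1-u\}$ unless $u=\frac12$, the minimizer in (1) again has $Z=\hat X\oplus Y$, with the same law of $(\hat X,X)$.

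The channels $S\to X$ and $S\to Z$ are binary symmetric, with crossover probabilities $D$ and $p$. One is a degraded version of the other, so
$$R_2^*(D)=\log2-\max\{0,\;H_b(D)-H_b(p)\}.$$
Thus, with no excess rate on the first link, recompression is optimal for $D\le p$ and forwarding is optimal for $D\ge p$.
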